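\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\title{Asynchronous Stochastic Gradient Descent with\\ Optimal Delay Compensation of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng et al.\ proposed to correct the delayed gradients of asynchronous SGD by a Taylor expansion. Their main theorem bounds the expected squared gradient norm by $O(T^{-1/2})$ after $T$ updates, for delays $\tau=O(\sqrt T)$. We show that Taylor terms of every order can be estimated from a few gradients at randomly perturbed points, with a variance that does not depend on the dimension. For non-convex losses whose derivatives of orders $2,\dots,p$ are bounded in Frobenius norm, and whose derivative of order $p+1$ is bounded in operator norm, the resulting algorithm has rate
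\[
O\Big(T^{-2/3}+\big((\tau+1)/T\big)^{2p/(p+1)}\Big),
\]
where $\tau$ bounds the median delay. The case $p=2$ needs no smoothness beyond that assumed by Zheng et al. The algorithm thus obtains the delay dependence of $p$-th order tensor methods from at most five stochastic gradients per message on average. We prove that both terms are optimal on this class, even for randomized algorithms whose workers return derivatives of all orders.
\end{abstract}

\section{Introduction}

In asynchronous stochastic gradient descent (ASGD), a gradient reaches the parameter server after the model at which it was computed has changed. Zheng et al.\ \cite{zheng} introduced Delay Compensated ASGD (DC-ASGD), which adds an approximate first-order Taylor term to the delayed gradient. It uses the diagonal of the outer product of the gradient in place of the Hessian. Their Theorem 5.1 gives $\min_t\E\|\nabla F(w_t)\|^2=O(T^{-1/2})$ for delays up to order $\sqrt T$. Compensation affects the constant in this delay range, but not its exponent. They leave the inexpensive approximation of higher Taylor terms as future work.

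Later results are most easily compared by the number $T$ of messages needed to reach $\E\|\nabla F\|^2\le\epsilon^2$. Without compensation, $O(\epsilon^{-4}+\tau\epsilon^{-2})$ messages suffice \cite{stich}, and $\tau$ can be the average delay, the number of workers or the median delay \cite{cohen,koloskova,mishchenko,attia}. Variance reduction improves the first term: Jiang, Yu and Li \cite{jiang} obtain $O(\epsilon^{-3}+\tau\epsilon^{-2})$; see also \cite{tovmasyan}. Outer-product compensation has been extended to heavy-tailed noise and local updates \cite{sun}.

Higher smoothness can be exploited by mini-batching a sequential method. A method with $N$ adaptive steps then gives a delay term of order $\tau N$. The best dimension-free gradient methods have $N=O(\epsilon^{-7/4})$ for Lipschitz Hessians \cite{lilin} and $N=\tilde O(\epsilon^{-5/3})$ for Lipschitz third derivatives \cite{guilty}. Under operator-norm assumptions these exponents are optimal for deterministic gradient methods, and further smoothness does not help \cite{dzhou}. Tensor methods reach $N=O(\epsilon^{-1-1/p})$ \cite{birgin}, but in dimension $n$ they use tensors with $n^p$ entries. For $p=2$, gradients alone give $N=\tilde O(n^{1/3}\epsilon^{-3/2}+n)$ \cite{adil}. Delayed full Hessians have been studied in combination with fresh gradients \cite{chayti}.

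In this paper we obtain the delay term of tensor methods from gradients alone, with $O(n)$ communication and server work per message and no dimension factor in the rate. We call the algorithm Random-Probe ASGD (RP-ASGD). Its complexity is
\[
O\big(\epsilon^{-3}+\tau\epsilon^{-1-1/p}\big)\qquad\text{for every } p\ge2,
\]
and we prove a matching lower bound. Table~\ref{tab} gives the comparison. There is no conflict with \cite{dzhou}, because we measure the Hessian in Frobenius norm, as Zheng et al.\ do.

\begin{table}[ht]
\centering\small
\caption{Complexity, and the order of the largest delay at which it yields a given rate for $\E\|\nabla F\|^2$. Rows marked $*$ are benchmarks: they count only the delay term of a mini-batched accelerated method and ignore its sampling cost.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Method & Messages & Delay for $T^{-1/2}$ & Delay for $T^{-2/3}$\\
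\midrule
DC-ASGD \cite{zheng} & $\epsilon^{-4}+\tau^2$ & $T^{1/2}$ & --\\
ASGD \cite{stich,koloskova,mishchenko} & $\epsilon^{-4}+\tau\epsilon^{-2}$ & $T^{1/2}$ & --\\
Variance reduction \cite{jiang} & $\epsilon^{-3}+\tau\epsilon^{-2}$ & $T^{1/2}$ & $T^{1/3}$\\
Acceleration$^*$, $p=2$ & $\tau\epsilon^{-7/4}$ & $T^{9/16}$ & $T^{5/12}$\\
Acceleration$^*$, $p\ge3$ & $\tau\epsilon^{-5/3}$ & $T^{7/12}$ & $T^{4/9}$\\
\midrule
RP-ASGD, $p=2$ & $\epsilon^{-3}+\tau\epsilon^{-3/2}$ & $T^{5/8}$ & $T^{1/2}$\\
RP-ASGD, any $p$ & $\epsilon^{-3}+\tau\epsilon^{-1-1/p}$ & $T^{3/4-1/(4p)}$ & $T^{2/3-1/(3p)}$\\
RP-ASGD, analytic loss & $\epsilon^{-3}+\tau\epsilon^{-1}$ & $T^{3/4}$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}

In this section we fix the notation and the model of asynchrony. We minimize $F(w)=\E_z f(w;z)$ over $w\in\R^n$, starting from $w_0$. For an empirical risk, $z$ is a uniformly drawn training example. A worker may evaluate the gradient of one sample at several points.

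For a tensor $A$, the Frobenius norm $\|A\|_F$ is the Euclidean norm of its entries. The operator norm $\|A\|_{\op}\le\|A\|_F$ is its largest value on unit vectors. If $A$ is symmetric of order $j+1$, then $A[x_1,\dots,x_j]$ is the vector obtained by contracting $j$ indices. For a random vector $X$ we write $\rms{X}=(\E\|X\|^2)^{1/2}$.

A worker pulls data from the server, makes its random draws, evaluates gradients and pushes a message. We number the messages $t=1,\dots,T$ in order of arrival. Message $t$ has \emph{delay} $\tau_t$ if its pull took place when $t-1-\tau_t$ messages had been processed. The draws of different messages are independent. The delay sequence is arbitrary but fixed in advance. By conditioning, this covers random delays that are independent of the draws.

\section{Delay Compensation using Taylor Expansion and Random Probes}

In this section we construct a short message from which the server can estimate the change of the gradient between two points that the worker has never seen.

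\subsection{Gradient Decomposition}

Let $a$ be an old model, called the \emph{anchor}, and let $w$ be the current model. Write
\begin{equation}\label{taylor}
\nabla F(w)=\nabla F(a)+\sum_{j=1}^{p-1}\frac1{j!}\nabla^{j+1}F(a)[w-a,\dots,w-a]+\mathrm{Rem}(w).
\end{equation}
DC-ASGD approximates the term $j=1$ with a systematic error in the Hessian. Its error is therefore still linear in $\|w-a\|$, as for ASGD. A higher power of $\|w-a\|$ requires essentially unbiased estimates of the Taylor terms. These terms are only directional derivatives, but their direction $w-a$ is unknown while the worker is computing.

\subsection{Approximation of the Derivative Tensors}

We let the worker differentiate in random directions and let the server supply the true direction later.

\medskip\noindent\textbf{Assumption 1 (Smoothness of order $p\ge2$):} The functions $f(\cdot;z)$ and $F$ are $C^{p+1}$, and derivatives up to order $p+1$ commute with $\E_z$. There are positive constants $L_j$ such that, for all $w$,
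\[
\E\|\nabla^jf(w;z)\|_F^2\le L_j^2\quad(2\le j\le p),\qquad \E\|\nabla^{p+1}f(w;z)\|_{\op}^2\le L_{p+1}^2 .
\]

Fix an integer $m\ge1$, which will be $\tau+1$, and difference steps
\[
0<h_j\le \frac{L_{j+1}}{jL_{j+2}\,n^{(j+1)/2}\sqrt m}\qquad(1\le j\le p-1).
\]
The worker independently draws a sample $z$, an order $J$, and uniform sign vectors $\xi_1,\dots,\xi_J\in\{\pm1\}^n$. Here $J=\min\{J',p-1\}$, where $\Prob(J'=j)=3\cdot4^{-j}$ for $j\ge1$. Thus $q_j:=\Prob(J=j)\ge3\cdot4^{-j}$ for $j\le p-1$, and $\E 2^J\le3$. The worker computes the \emph{probe}
\begin{equation}\label{probe}
y=h_J^{-J}\sum_{I\subseteq\{1,\dots,J\}}(-1)^{J-|I|}\,\nabla f\Big(a+h_J\sum_{l\in I}\xi_l;z\Big).
\end{equation}
From it the server can evaluate, at any $w$, the \emph{compensation}
\begin{equation}\label{comp}
C(w)=\frac{y}{q_J\,J!}\prod_{l=1}^J\langle\xi_l,w-a\rangle .
\end{equation}
For $p=2$ this is simply $C(w)=h_1^{-1}\big(\nabla f(a+h_1\xi;z)-\nabla f(a;z)\big)\langle\xi,w-a\rangle$. Define
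\[
\Lambda(r)=\sum_{j=2}^{p}\frac{L_j(4r)^{j-2}}{(j-2)!}.
\]
Note that $\Lambda(r)\to L_2$ as $r\to0$, and that $\Lambda\equiv L_2$ when $p=2$.

\begin{theorem}\label{thm:probe}
Let Assumption 1 hold, and let $w,w'$ be fixed points within distance $r$ of $a$. Then
\[
C(w')-C(w)=\nabla F(w')-\nabla F(w)+X+Y,
\]
where $\E X=0$ and
\[
\rms X\le2\Lambda(r)\|w'-w\|,\qquad
\rms Y\le\Big(\frac{2\Lambda(r)}{\sqrt m}+\frac{L_{p+1}r^{p-1}}{(p-1)!}\Big)\|w'-w\| .
\]
\end{theorem}

A single probe is a poor estimate of a whole tensor. The theorem is dimension-free because the probe is used at only one pair of points, chosen independently of it.

The estimator draws on several earlier ideas. Unbiased rank-one Hessian estimates are studied by Martens et al.\ \cite{martens}. A geometric random order with a product of random sign projections is the device behind random Maclaurin features for kernels \cite{kar}. In parallel convex optimization, gradients at random perturbations of a reference point are reweighted to estimate a Gaussian-smoothed gradient nearby \cite{bubeck,resque}. The linear estimator of Jambulapati et al.\ \cite{jst} is the closest one to \eqref{comp}. The depth bounds in that line of work depend on the dimension.

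\section{\textit{Random-Probe ASGD}: Algorithm Description}

RP-ASGD is given in Algorithms~\ref{alg1} and~\ref{alg2}. The server takes one step of length $\gamma$ for each accepted message, and $m$ steps form an epoch. The anchor $a_k$ is the model at the start of epoch $k$. The search direction $v_i$ is a delayed gradient $u_{k-2}\approx\nabla F(a_{k-2})$ plus a compensation for each step taken since $a_{k-2}$. Compensations are dropped once the delayed gradient has caught up with them, so their bias does not accumulate.

\begin{algorithm}[ht]
\caption{RP-ASGD: worker}\label{alg1}
\begin{algorithmic}
\LOOP
\STATE Pull the epoch number $k$ and the anchors $a_k,a_{k-1},a_{k-2}$.
\STATE Draw $z,J,\xi_1,\dots,\xi_J$. Compute $\nabla f(\cdot;z)$ at the three anchors and the probe \eqref{probe} at $a=a_k$.
\STATE Push these four vectors, the signs, and the tag $k$.
\ENDLOOP
\end{algorithmic}
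\end{algorithm}

\begin{algorithm}[ht]
\caption{RP-ASGD: parameter server}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Input:} number of steps $K$, epoch length $m$, step length $\gamma$, momentum parameter $\alpha$.
\STATE \textbf{Initialize:} $i=k=0$ and $a_{-2}=a_{-1}=a_0=w_0$. All sums $s_l,G_l$ start at zero.
\STATE Let $u_{-2}$ be the mean of $\nabla f(w_0;z)$ over the first $K$ messages.
\REPEAT
\STATE Discard arriving messages until one has tag $k$ or $k-1$. Let $z$ and $C$ be its sample and compensation.
\STATE $v_i\leftarrow u_{k-2}+s_{k-2}+s_{k-1}+s_k$
\STATE $w_{i+1}\leftarrow w_i-\gamma v_i/\|v_i\|$ \quad (with $w_{i+1}=w_i$ if $v_i=0$)
\STATE $s_k\leftarrow s_k+C(w_{i+1})-C(w_i)$
\STATE $G_k\leftarrow G_k+\nabla f(a_{k-1};z)-(1-\alpha)\nabla f(a_{k-2};z)$; \quad $i\leftarrow i+1$
\IF{$i=(k+1)m$}
\STATE $u_{k-1}\leftarrow(1-\alpha)u_{k-2}+G_k/m$; \quad $a_{k+1}\leftarrow w_i$; \quad $k\leftarrow k+1$
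\ENDIF
\UNTIL{$i=K$}
\STATE \textbf{Output:} draw two independent uniform indices in $\{0,\dots,K-1\}$, and return $\hat w=w_i$ for the one with the smaller $\|v_i\|$.
\end{algorithmic}
\end{algorithm}

Pulls are answered at any time, so no worker waits for another. A message costs $2^J+2$ gradients. This is four when $p=2$, and at most five in expectation for every $p$.\footnote{For $p>2$, our model requires the delays to be independent of $J$. If computing time would reveal $J$, every job can be padded to $2^{p-1}+2$ evaluations.} The expected communication and server work per message are $O(n)$. If the two output indices are drawn in advance, the server stores $O(1)$ vectors between messages and needs no backup model for each worker.

The update of $u_k$ is a mini-batch form of STORM \cite{storm}. Summing curvature estimates along the path follows \cite{arjevani20}, and the analysis of normalized steps follows \cite{mehta}. Stale messages are also discarded in \cite{cohen,attia}.

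\section{Convergence Analysis}

In this section we state the convergence rate of RP-ASGD and show that it is optimal. Complete proofs are in the supplementary material. We need two further assumptions.

\medskip\noindent\textbf{Assumption 2 (Initial gap and noise):} There are positive constants $D_0,V_1,V_2$ such that $F(w_0)-\inf F\le D_0$ and, for all $w$ and $x$,
\[
\rms{\nabla f(w;z)-\nabla F(w)}\le V_1,\qquad \rms{(\nabla^2f(w;z)-\nabla^2F(w))x}\le V_2\|x\| .
\]

\noindent\textbf{Assumption 3 (Median delay):} At least half of $\tau_1,\dots,\tau_T$ are at most the integer $\tau\ge0$.

\medskip
Under Assumption 1 one can always take $V_2=L_2$. With $M$ workers, Assumption 3 holds for $\tau=2M$ whatever their speeds, since the delays of any one worker sum to at most $T$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold and let $T\ge4$. Set $K=\lfloor T/4\rfloor$, $m=\tau+1$ and $\alpha=\min\{1,V_2m\gamma/V_1\}$. For every $\gamma>0$, RP-ASGD stops within $T$ messages and, with $r=2m\gamma$,
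\begin{equation}\label{master}
\rms{\nabla F(\hat w)}\le\frac{D_0}{\gamma K}+\frac{3V_1}{\sqrt K}+5\sqrt{V_1V_2\gamma}+25\Lambda(r)\gamma\sqrt m+\frac{4L_{p+1}r^p}{(p-1)!}.
\end{equation}
In particular, given $\epsilon>0$, let
\[
r_\epsilon=\Big(\frac{\epsilon}{L_{p+1}}\Big)^{1/p},\qquad
\gamma=\frac1{400}\min\Big\{\frac{\epsilon^2}{V_1V_2},\frac{\epsilon}{\Lambda(r_\epsilon)\sqrt m},\frac{r_\epsilon}{m}\Big\}.
\]
There is an absolute constant $C_0$ such that $\E\|\nabla F(\hat w)\|^2\le\epsilon^2$ whenever
\begin{equation}\label{complexity}
T\ge C_0\Big(1+\frac{V_1^2}{\epsilon^2}+\frac{D_0V_1V_2}{\epsilon^3}+\frac{D_0\Lambda(r_\epsilon)\sqrt m}{\epsilon^2}+\frac{mD_0L_{p+1}^{1/p}}{\epsilon^{1+1/p}}\Big).
\end{equation}
\end{theorem}

\noindent\textit{Proof Sketch:}

\textit{Step 1:} Consecutive anchors are within distance $m\gamma$. Recursive momentum therefore keeps the error of $u_k$ below $V_1/\sqrt K+2\sqrt{V_1V_2\gamma}$.

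\textit{Step 2:} The direction $v_i$ contains at most $3m$ compensations, each made from a fresh probe. Their centered errors form a martingale and add up to $O(\Lambda\gamma\sqrt m)$. Without compensation the error could be of order $L_2\gamma m$. The Taylor remainders add up to $O(L_{p+1}r^p)$.

\textit{Step 3:} The descent inequality bounds the average of $\|v_i\|$ on every sample path. Taking the better of two random indices turns this into a bound on the second moment.

\begin{corollary}\label{cor}
Let Assumptions 1--3 hold with $m=\tau+1\le T$, and regard $p$ and the constants in Assumptions 1--2 as fixed. For a suitable $\gamma$,
\[
\E\|\nabla F(\hat w)\|^2=O\big(T^{-2/3}+(m/T)^{2p/(p+1)}\big).
\]
Suppose that the loss is analytic, in the sense that Assumption 1 holds for every $p$ with $L_j=L\,(j-2)!\,R_0^{2-j}$ for fixed $L,R_0$. Then suitable $p$ and $\gamma$ give $O(T^{-2/3}+(m/T)^2)$.
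\end{corollary}

For the lower bound we allow much stronger workers. In a \emph{$Q$-point algorithm with delay $\tau$}, job $t$ consists of up to $Q$ points, chosen from a random seed and the first $t-1-\tau$ messages (none if $t\le\tau+1$). Message $t$ contains a fresh sample $z_t$ and the value and all derivatives of $f(\cdot;z_t)$ at these points. The algorithm has no other access to $f$. Its output is any function of the seed and all $T$ messages. Put
\[
\lambda_*=\max\Big\{\frac{V_1}{V_2},\ \max_{2\le j\le p+1}\Big(\frac{V_1}{L_j}\Big)^{1/(j-1)},\ \max_{2\le j\le p+1}\Big(\frac{D_0}{L_j}\Big)^{1/j}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Fix $p\ge2$ and positive $D_0,V_1,V_2,L_2,\dots,L_{p+1}$. There are $c_p>0$, depending only on $p$, and $\epsilon_0>0$, depending only on the fixed quantities, with the following property. Let $\epsilon\le\epsilon_0$, let $m=\tau+1$ and $Q$ be at most $\exp(\epsilon^{-1/2})$, and let
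\begin{equation}\label{lower}
T\le c_p\Big(\frac{D_0V_1^2}{\lambda_*\epsilon^3}+\frac{mD_0L_{p+1}^{1/p}}{\epsilon^{1+1/p}}\Big).
\end{equation}
In all sufficiently large dimensions, every randomized $Q$-point algorithm with delay $\tau$ has $\E\|\nabla F(\hat w)\|^2>\epsilon^2$ on some instance satisfying Assumptions 1 and 2.
\end{theorem}

\noindent\textit{Proof Sketch:} We use the chain and the random rotation of Carmon et al.\ \cite{carmon}, and the Bernoulli noise of Arjevani et al.\ \cite{arjevani23,arjevani20}. Under operator-norm assumptions, the parallel bound $\epsilon^{-1-1/p}$ is known \cite{hzhou}. For Lipschitz Hessians there are also sequential bounds in logarithmic dimension \cite{wu}. The standard chain of length $\epsilon^{-1-1/p}$ violates Assumption 1, because all its links can be active at once. We cut it into short stages and average over one randomly selected stage. Bessel's inequality shows that the selection preserves Frobenius bounds. A monotonicity argument shows that it creates no stationary point before the end of the chain.

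\medskip\noindent\textbf{Discussions:}

(1) Zheng et al.\ bound the first three derivatives of the loss by $L_1,L_2,L_3$ and measure matrices in Frobenius norm. This gives our Assumptions 1 and 2 with $p=2$, $V_1=L_1$ and $V_2=L_2$. On their entire delay range $\tau=O(\sqrt T)$, the rate improves from $T^{-1/2}$ to $T^{-2/3}$. Their rate $T^{-1/2}$ now holds up to $\tau=O(T^{5/8})$. We do not need their local strong convexity, well-specified model, bounded search region, diagonalization error or bound on the maximum delay. Our result concerns a new compensation rule and makes no claim about their diagonal rule.

(2) The term with $\sqrt m$ in \eqref{complexity} is of lower order for every delay, since
\[
\sqrt m\,\epsilon^{-2}=\epsilon^{1/(2p)}\big(\epsilon^{-3}\cdot m\epsilon^{-1-1/p}\big)^{1/2}.
\]
This is the only term that involves Frobenius norms. In the range of Theorem~\ref{thm:lower}, the minimax complexity is therefore $\Theta(\epsilon^{-3}+m\epsilon^{-1-1/p})$. The coefficient of the delay term is sharp up to a factor depending on $p$. The same holds for the coefficient of $\epsilon^{-3}$ when $\lambda_*=V_1/V_2$.

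(3) The Frobenius bounds need not grow with the model. Consider the cross-entropy loss with a fixed number of classes and logits $N^{-1/2}\sum_{i=1}^Nb_{ci}\tanh\langle w^{(i)},x\rangle$, where $\|x\|\le1$ and the $b_{ci}\in[-1,1]$ are fixed. The $j$-th derivative of a logit consists of $N$ orthogonal rank-one blocks, so its Frobenius norm is at most $\sup|\tanh^{(j)}|$. The loss has bounded derivatives of every positive order in the logits. By the chain rule, Assumption 1 holds for every $p$ with constants independent of the width and the input dimension.

(4) Optimality refers to the class defined by Assumptions 1 and 2. The hard instances are not cross-entropy losses, and their noise is uniformly bounded only in mean square. Theorem~\ref{thm:lower} does not cover workers that take several adaptive steps within one job, and we prove no lower bound for analytic losses.

\section{Conclusion}

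Random probes make delay compensation of every order available at the cost of a few gradients per message, and the resulting rate is optimal for each finite order of smoothness. This study is theoretical. It assumes exact arithmetic and known problem constants, and we have not tested RP-ASGD experimentally. We leave open whether the same delay term is attainable with one gradient per sample, or with delays that depend on the samples, which \cite{jiang} permits.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proof of Theorem~\ref{thm:probe}}

\begin{lemma}\label{lem:sign}
Let $A$ be a $j$-linear map from $\R^n$ to a Euclidean space, and let $\xi_1,\dots,\xi_j$ be independent uniform sign vectors. For fixed $x_1,\dots,x_j$,
\[
\E\Big[\|A[\xi_1,\dots,\xi_j]\|^2\prod_l\langle\xi_l,x_l\rangle^2\Big]\le3^j\|A\|_F^2\prod_l\|x_l\|^2 .
\]
\end{lemma}
\begin{proof}
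For $j=1$, let $A_i$ be the columns of $A$. Expanding the fourth moments gives
\[
\E\big[\|A\xi\|^2\langle\xi,x\rangle^2\big]=\|A\|_F^2\|x\|^2+2\|Ax\|^2-2\sum_i\|A_i\|^2x_i^2\le3\|A\|_F^2\|x\|^2 .
\]
For $j>1$, condition on $\xi_2,\dots,\xi_j$ and apply this bound to $\xi_1$. Then apply the induction hypothesis to the matrix-valued map $A[\cdot,\xi_2,\dots,\xi_j]$, whose Frobenius norm as a multilinear map is $\|A\|_F$.
\end{proof}

Let $C^\circ$ be \eqref{comp} with $y$ replaced by $y^\circ=\nabla^{J+1}f(a;z)[\xi_1,\dots,\xi_J]$. Put $\delta=\|w'-w\|$, $Z=C^\circ(w')-C^\circ(w)$ and $X=Z-\E Z$.

\emph{The centered part.} Given $J=j$, we have
\begin{equation}\label{tele}
\prod_{l}\langle\xi_l,w'-a\rangle-\prod_{l}\langle\xi_l,w-a\rangle
=\sum_{s=1}^j\langle\xi_s,w'-w\rangle\prod_{l<s}\langle\xi_l,w'-a\rangle\prod_{l>s}\langle\xi_l,w-a\rangle .
\end{equation}
By Lemma~\ref{lem:sign}, the root mean square of $Z$ given $J=j$ is at most $j\,3^{j/2}L_{j+1}r^{j-1}\delta/(q_jj!)$. Since $3^j/q_j\le4\cdot12^{j-1}\le(2\cdot4^{j-1})^2$,
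\begin{equation}\label{var}
\E\|X\|^2\le\E\|Z\|^2\le\delta^2\sum_{j=1}^{p-1}\frac{3^j}{q_j}\Big(\frac{L_{j+1}r^{j-1}}{(j-1)!}\Big)^2\le4\Lambda(r)^2\delta^2 .
\end{equation}

\emph{The Taylor remainder.} We have $\E[\xi\langle\xi,x\rangle]=x$. By multilinearity and independence, $\E C^\circ(w)$ is the sum over $j$ in \eqref{taylor}. Hence
\[
\E Z-\big(\nabla F(w')-\nabla F(w)\big)=\mathrm{Rem}(w)-\mathrm{Rem}(w').
\]
The Jacobian of $\mathrm{Rem}$ is $\nabla^2F$ minus its Taylor polynomial of degree $p-2$ at $a$. Since $\|\nabla^{p+1}F\|_{\op}\le L_{p+1}$, this Jacobian has operator norm at most $L_{p+1}r^{p-1}/(p-1)!$ on the ball of radius $r$ about $a$. The last display therefore has norm at most $L_{p+1}r^{p-1}\delta/(p-1)!$.

\emph{The finite differences.} Given $J=j$ and the signs, the fundamental theorem of calculus gives
\[
y=\int_{[0,1]^j}\nabla^{j+1}f\Big(a+h_j\sum_ls_l\xi_l;z\Big)[\xi_1,\dots,\xi_j]\,ds .
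\]
The evaluation points lie within $jh_j\sqrt n$ of $a$, and $\|\xi_l\|=\sqrt n$. By Minkowski's integral inequality, the root mean square of $y-y^\circ$ over $z$ is at most $L_{j+2}\,jh_jn^{(j+1)/2}\le L_{j+1}/\sqrt m$. The root mean square of \eqref{tele} is at most $jr^{j-1}\delta$. Repeating \eqref{var} with $1/m$ in place of $3^j$ gives
\[
\rms{C(w')-C(w)-Z}\le2\Lambda(r)\delta/\sqrt m .
\]
The error $Y$ is the sum of this vector and $\mathrm{Rem}(w)-\mathrm{Rem}(w')$. \qed

\section{Convergence Rate for RP-ASGD}

\subsection*{Proof of Theorem~\ref{thm:main}}

A message discarded in epoch $k$ has tag at most $k-2$. It was outstanding during all $m$ steps of epoch $k-1$, so its delay exceeds $\tau$. By Assumption 3, at least $T/2-K\ge K$ messages after the first $K$ have delay at most $\tau$. Hence the algorithm stops within $T$ messages. A message with tag $k$ or $k-1$ contains the gradients at $a_{k-1}$ and $a_{k-2}$, so all updates are well defined.

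Tags and acceptance decisions depend only on the delay sequence. The message used in step $i$ therefore has a fixed arrival number. Let $\mathcal F_i$ be generated by the draws of all messages that arrive before it. Its own draws are independent of $\mathcal F_i$. Its anchor and the vectors $w_i,v_i,w_{i+1}$ are $\mathcal F_i$-measurable.

\emph{Step 1: the delayed gradient.} Let $N(w;z)=\nabla f(w;z)-\nabla F(w)$ and $E_k=u_k-\nabla F(a_k)$. Then $\E\|E_{-2}\|^2\le V_1^2/K$. With $z_i$ denoting the sample of step $i$, each completed epoch $k$ gives
\[
E_{k-1}=(1-\alpha)E_{k-2}+\frac1m\sum_{i=km}^{(k+1)m-1}\Big[\alpha N(a_{k-1};z_i)+(1-\alpha)\big(N(a_{k-1};z_i)-N(a_{k-2};z_i)\big)\Big].
\]
Given $\mathcal F_{km}$, the summands are independent and centered. We have $\|a_{k-1}-a_{k-2}\|\le m\gamma$. Integrating the second bound of Assumption 2 along this segment shows that each summand has conditional root mean square at most $\alpha V_1+(1-\alpha)V_2m\gamma$.

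If $\alpha<1$, then $V_2m\gamma=\alpha V_1$, and if $\alpha=1$, the second term vanishes. In both cases the bound is at most $2\alpha V_1$, and $\alpha V_1\le V_2m\gamma$. Therefore
\[
\E\|E_{k-1}\|^2\le(1-\alpha)^2\E\|E_{k-2}\|^2+\frac{4\alpha^2V_1^2}{m}\le(1-\alpha)\E\|E_{k-2}\|^2+\alpha\cdot4V_1V_2\gamma .
\]
By induction, $\E\|E_k\|^2\le\max\{V_1^2/K,\,4V_1V_2\gamma\}$ for every $k$ for which $u_k$ is defined.

\emph{Step 2: the compensation.} The points $w_l$ and $w_{l+1}$ lie within $r=2m\gamma$ of the anchor of the message used in step $l$. Apply Theorem~\ref{thm:probe} conditionally on $\mathcal F_l$, and call the errors $X_l$ and $Y_l$. For $i$ in epoch $k$, the true gradient differences telescope:
\[
e_i:=v_i-\nabla F(w_i)=E_{k-2}+\sum_{l=\max\{0,(k-2)m\}}^{i-1}(X_l+Y_l).
\]
The sum has at most $3m$ terms. The $X_l$ are martingale differences, so their sum has root mean square at most $2\sqrt{3m}\,\Lambda(r)\gamma$. By the triangle inequality, the $Y_l$ contribute at most $6\sqrt m\,\Lambda(r)\gamma+3m\gamma L_{p+1}r^{p-1}/(p-1)!$. Hence
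\[
\rms{e_i}\le\mathcal E:=\frac{V_1}{\sqrt K}+2\sqrt{V_1V_2\gamma}+10\Lambda(r)\gamma\sqrt m+\frac{3L_{p+1}r^p}{2(p-1)!}.
\]

\emph{Step 3: descent and output.} Since $\|\nabla^2F\|_{\op}\le L_2$,
\[
F(w_{i+1})\le F(w_i)-\gamma\|v_i\|+\gamma\|e_i\|+L_2\gamma^2/2,
\]
and this also holds when $v_i=0$. Summing gives, on every sample path,
\[
\bar v:=\frac1K\sum_{i<K}\|v_i\|\le\frac{D_0}{\gamma K}+\frac{L_2\gamma}2+\frac1K\sum_{i<K}\|e_i\| .
\]
If $i_1,i_2$ are the two output indices, then
\[
\|\nabla F(\hat w)\|\le\sqrt{\|v_{i_1}\|\|v_{i_2}\|}+\sqrt{\|e_{i_1}\|^2+\|e_{i_2}\|^2}.
\]
The indices are independent of each other and of the run. The first term therefore has second moment $\E\bar v^2$, and the second has second moment at most $2\mathcal E^2$. It follows that
\[
\rms{\nabla F(\hat w)}\le\frac{D_0}{\gamma K}+\frac{L_2\gamma}2+(1+\sqrt2)\mathcal E .
\]
Since $L_2\le\Lambda(r)\sqrt m$, this proves \eqref{master}.

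For the stated $\gamma$ we have $r\le r_\epsilon/200$. The last three terms of \eqref{master} are then at most $\epsilon/4$, $\epsilon/16$ and $\epsilon/10^4$. The first two are at most $\epsilon/4$ each once $K\ge4D_0/(\gamma\epsilon)+144V_1^2/\epsilon^2$. As $K\ge T/8$, this follows from \eqref{complexity}. \qed

\subsection*{Proof of Corollary~\ref{cor}}

Take $\gamma=\min\{T^{-2/3},(Tm^p)^{-1/(p+1)}\}$. Then $r\le2(m/T)^{1/(p+1)}\le2$, so $\Lambda(r)=O(1)$ and $\gamma\sqrt m\le\sqrt\gamma\le T^{-1/3}$. Every term of \eqref{master} is now $O(T^{-1/3}+(m/T)^{p/(p+1)})$.

In the analytic case, take $\gamma=\min\{T^{-2/3},R_0/(16m)\}$ and any $p\ge2$ with $8^{p-1}\ge\sqrt m$. Then $r\le R_0/8$ and $\Lambda(r)\le2L$. The last term of \eqref{master} equals $4Lr(r/R_0)^{p-1}\le8L\gamma\sqrt m$. Since $\gamma\sqrt m\le\sqrt{R_0\gamma}/4$, every term is $O(T^{-1/3}+m/T)$, with constants independent of $p$. \qed

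\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}

In this section, $c$ and $C$ denote positive constants that depend only on $p$. All derivative orders are at most $p+1$, and we take $w_0=0$.

\subsection{A Chain with Randomly Selected Stages}

Let $\theta(t)=0$ for $t\le0$ and $\theta(t)=1$ for $t\ge1$, and let $\theta(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. On $(0,1)$ we have $\theta'=\theta(1-\theta)(t^{-2}+(1-t)^{-2})$. By induction, each derivative is $\theta(1-\theta)$ times a polynomial in $\theta$, $1/t$ and $1/(1-t)$. The factor $\theta(1-\theta)$ decays faster than any power at both endpoints. Thus $\theta$ is smooth, and
\begin{equation}\label{theta}
\theta'\ge8\theta(1-\theta),\qquad(\theta^{(l)})^2\le C\,\theta(1-\theta)\quad(l\ge1).
\end{equation}
Put $\Psi(t)=\theta(2t-1)$, $\Phi(t)=\theta((t+2)/4)$ and $c_0=\min_{|t|\le1}\Phi'(t)\in(0,\frac12]$. We use a link of the form introduced in \cite{carmon}:
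\[
\ell(s,t)=\Psi(-s)\Phi(-t)-\Psi(s)\Phi(t).
\]
It is nonincreasing in both variables, satisfies $|\ell|\le1$, and vanishes for $|s|\le\frac12$. Moreover, $\partial_t\ell\le-c_0$ when $|s|\ge1$ and $|t|\le1$.

The construction has a slope $\kappa>0$, two scales $\mu>0$ and $\lambda=2^\nu\mu$ with integer $\nu\ge0$, and $S\ge1$ stages. Let $B=2^\nu+\nu\le2\lambda/\mu$ and $d=SB$. Let $\lambda_1,\dots,\lambda_d$ consist of $S$ copies of the list
\[
\underbrace{\mu,\dots,\mu}_{2^\nu\text{ terms}},\ \underbrace{2\mu,4\mu,\dots,2^\nu\mu}_{\nu\text{ terms}} .
\]
This list ends with $\lambda$ and has sum at most $3\lambda$. For $x\in\R^d$ write $t_i=x_i/\lambda_i$. Define $H_S=0$ and
\[
H_b(x)=\kappa\lambda_{bB+1}\ell(1,t_{bB+1})+\kappa\sum_{i=bB+2}^{(b+1)B}\lambda_i\ell(t_{i-1},t_i)\qquad(0\le b<S).
\]
Then $|H_b|\le3\kappa\lambda$ for all $b$.

Given $x$, let $\omega_1,\dots,\omega_S\in\{-1,0,1\}$ be independent \emph{switches} with $\Prob(\omega_b=\pm1)=\Psi(\pm t_{bB})$. Let $\beta$ be the last index with $\omega_\beta\ne0$. If there is none, let $\beta=0$, with $\omega_0=0$. Define the smooth deterministic functions
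\[
H(x)=\E_\omega H_\beta(x),\qquad A(x)=-9\kappa\lambda\,\E_\omega[\beta\omega_\beta],\qquad W=H+A .
\]
Note that $|W|\le12\kappa\lambda S$.

\begin{lemma}\label{lem:bessel}
Let $Z(\omega)$ take values in the unit ball of a Euclidean space. Then $\|\nabla_x^j\,\E_\omega Z(\omega)\|_F\le C\lambda^{-j}$, whatever the value of $S$.
\end{lemma}
\begin{proof}
By scaling, assume $\lambda=1$. Let $P_b$ be the mass function of $\omega_b$, and let $P_b^{(l)}$ be its $l$-th derivative in $t_{bB}$, for $l\ge1$. By \eqref{theta}, $(P_b^{(l)})^2\le CP_b$. In particular $P_b^{(l)}$ vanishes wherever $P_b$ does. Hence $\zeta_{b,l}=P_b^{(l)}(\omega_b)/P_b(\omega_b)$ has mean zero and second moment at most $C$.

The partial derivative of $\E Z$ of orders $l_1,\dots,l_s\ge1$ in the switches $b_1<\dots<b_s$ equals $\E[Z\prod_i\zeta_{b_i,l_i}]$. Fix $(l_1,\dots,l_s)$. The products belonging to two different sets $\{b_i\}$ are orthogonal, because some switch occurs in exactly one of them. Each product has second moment at most $C$. Bessel's inequality, applied to each coordinate of $Z$, gives
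\[
\sum_{b_1<\dots<b_s}\Big\|\E\Big[Z\prod_i\zeta_{b_i,l_i}\Big]\Big\|^2\le C\,\E\|Z\|^2\le C .
\]
There are at most $2^j$ lists $(l_i)$ with sum $j$, and each partial derivative occurs at most $j!$ times in the tensor.
\end{proof}

\begin{lemma}\label{lem:smooth}
For $j\ge1$,
\[
\|\nabla^jA\|_F\le C\kappa S\lambda^{1-j},\qquad\|\nabla^jH\|_F\le C\kappa\mu^{1-j}\sqrt{\lambda/\mu}.
\]
For $j\ge2$, also $\|\nabla^jH\|_{\op}\le C\kappa\mu^{1-j}$.
\end{lemma}
\begin{proof}
The bound on $A$ follows from Lemma~\ref{lem:bessel}. Within a stage, $\mu\le\lambda_{i-1}\le\lambda_i\le2\lambda_{i-1}$. Every partial derivative of order $j\ge1$ of a summand of $H_b$ is therefore at most $C\kappa\mu^{1-j}$ in absolute value. Summands whose indices have the same parity use disjoint coordinates. Consequently
\[
\|\nabla^jH_b\|_F\le C\kappa\mu^{1-j}\sqrt B\quad(j\ge1),\qquad\|\nabla^jH_b\|_{\op}\le C\kappa\mu^{1-j}\quad(j\ge2),
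\]
where the second bound uses Cauchy--Schwarz over the disjoint blocks.

By the product rule, $\nabla^jH$ is a sum of $2^j$ tensors. In each of them, some $l$ derivatives fall on $H_\beta$ and the other $j-l$ fall on the law of $\omega$. The tensor with $l=j$ is an average of the $\nabla^jH_b$, so it satisfies both claimed bounds. For $l<j$, apply Lemma~\ref{lem:bessel} to $Z=\nabla^lH_\beta(x)$, with this argument $x$ frozen. The resulting Frobenius bound is $C\kappa\lambda^{1-j}$ if $l=0$, and $C\kappa\mu^{1-j}(\mu/\lambda)^{j-l-1/2}$ if $1\le l<j$. Both are at most $C\kappa\mu^{1-j}$.
\end{proof}

\begin{lemma}\label{lem:grad}
If $|x_d|<\mu/2$, then $\|\nabla W(x)\|\ge c_0\kappa/4$.
\end{lemma}
\begin{proof}
Write $W=\E_\omega Z$ with $Z=H_\beta(x)-9\kappa\lambda\beta\omega_\beta$. The derivative $\partial_iW$ is the sum of $\E[\partial_iH_\beta]\le0$ and, when $i=bB$, a term from the law of $\omega_b$.

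To bound that term, fix the other switches. If a switch after $b$ is nonzero, then $Z$ does not depend on $\omega_b$. Otherwise, let $a<b$ be the last nonzero switch before $b$, or $a=0$ if there is none. Changing $\omega_b$ from $0$ to $1$ lowers $Z$ by at least
\[
9\kappa\lambda(b-a)-6\kappa\lambda\ge3\kappa\lambda(b-a).
\]
Changing it from $0$ to $-1$ raises $Z$ by at least the same amount. The probability of $1$ is nondecreasing in $x_{bB}$, and that of $-1$ is nonincreasing. The term from the law of $\omega_b$ is therefore at most
\begin{equation}\label{switch}
-3\kappa\,\Psi'(|t_{bB}|)\,\E\big[(b-a)\mathbf 1\{\omega_{b'}=0\text{ for all }b'>b\}\big]\le0 .
\end{equation}
Thus all contributions to $\partial_iW$ have the same sign.

Let $e\ge0$ be the least integer with $\Prob(\beta\le e)\ge\frac12$. The hypothesis forces $\omega_S=0$, so $e<S$. We have $\Prob(\beta\ge e)>\frac12$. For $b>e$, we also have $\pi_b:=\Prob(\omega_b\ne0)=\Psi(|t_{bB}|)\le\frac12$.

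Suppose first that $\Prob(\beta=e)\ge\frac14$. Since $\pi_{e+1}\le\frac12$, we have $|t_{(e+1)B}|<1$. Let $i$ be the first index in $\{eB+1,\dots,(e+1)B\}$ with $|t_i|<1$. The first argument of its link has absolute value at least $1$. Hence $\partial_iH_e\le-c_0\kappa$, and so $\partial_iW\le-c_0\kappa/4$.

Otherwise $\sum_{b>e}\pi_b\ge\Prob(\beta>e)\ge\frac14$. Fix $b>e$. With probability at least $\frac12$, all other switches after $e$ vanish, and then $a\le e$. By \eqref{theta}, $\Psi'(|t_{bB}|)\ge8\pi_b$. Thus \eqref{switch} gives $|\partial_{bB}W|\ge12\kappa\pi_b(b-e)$. By Cauchy--Schwarz,
\[
3\kappa\le\sum_{b>e}\frac{|\partial_{bB}W|}{b-e}\le\Big(\sum_{l\ge1}l^{-2}\Big)^{1/2}\|\nabla W\|\le2\|\nabla W\| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose $|x_i|<\mu/2$ for all $i>k$. Setting the coordinates after $k$ to zero does not change $A(x)$. Setting the coordinates after $k+1$ to zero does not change $H(x)$.
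\end{lemma}
\begin{proof}
All switches with $bB>k$ vanish almost surely, both before and after the change. So the law of $\omega$ is unchanged, and $\beta B\le k$. A link of $H_\beta$ with index $i\ge k+2$ is therefore not the first link of its stage. It has $|t_{i-1}|<\frac12$, and so vanishes, both before and after the change. The remaining links use only the first $k+1$ coordinates.
\end{proof}

\subsection{Embedding in High Dimension}

Set
\[
\kappa=\frac{12\epsilon}{c_0},\qquad S=\Big\lfloor\frac{D_0}{24\kappa\lambda}\Big\rfloor,\qquad\Gamma=\log\big(8d(TQ+1)\big),\qquad R=\frac\mu{12}\sqrt{\frac n\Gamma}.
\]
Let $\chi(s)=1-\theta(s-2)$ and $\psi(s)=\int_0^s\theta(s'-1)\,ds'$. Let $U\in\R^{n\times d}$ have orthonormal columns $U_1,\dots,U_d$, and let $z\in\{0,1\}$ have mean $q\in(0,1]$. The instance is
\begin{equation}\label{instance}
f(w;z)=\chi(\|w\|/R)\Big(A+\frac zqH\Big)(U^\top w)+\kappa R\,\psi(\|w\|/R).
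\end{equation}
Its mean $F$ has $W$ in place of $A+zH/q$. Hence $F(0)-\inf F\le2\sup|W|\le D_0$.

The parameters $\mu,\lambda,q$ will not depend on $n$. Below, $o(1)$ refers to $n\to\infty$ with all other parameters fixed, uniformly in $U$ and $w$.

\emph{Derivatives of the radial factors.} The functions $\chi$ and $\psi$ are constant on $[0,1]$ and have bounded derivatives of every positive order. By induction, the $j$-th derivative of $\chi(\|w\|/R)$ or $\psi(\|w\|/R)$, for $j\ge1$, is a sum of at most $C$ terms. Each term is a scalar of size at most $CR^{-j}$ times a permutation of $(w/\|w\|)^{\otimes(j-2l)}\otimes I_n^{\otimes l}$, with $l\le j/2$. The Frobenius norm is thus at most $CR^{-j}n^{j/4}$. Since $R$ is proportional to $\sqrt n$, we obtain two facts.
\begin{itemize}
\item[(a)] In a derivative of \eqref{instance}, every term that differentiates $\chi$ has Frobenius norm $o(1)$.
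\item[(b)] The last summand of \eqref{instance} has a Hessian of Frobenius norm at most $C\kappa\sqrt\Gamma/\mu$. Its derivatives of order $j\ge3$ have Frobenius norm $o(1)$.
\end{itemize}
Composition with $U^\top$ preserves both tensor norms.

\emph{The gradient.} Each $\partial_iW$ is bounded and vanishes when $|x_i|\ge2\lambda$. So $\langle\nabla W(x),x\rangle$ is bounded on $\R^d$. For $\|w\|\ge R$, the radial component of $U\nabla W(U^\top w)$ is therefore $o(1)$. If $\|w\|\le2R$, then $\chi=1$ and $\|\nabla F(w)\|^2\ge\|\nabla W(U^\top w)\|^2-o(1)$. If $\|w\|\ge2R$, the radial derivative of $F$ is $\kappa+o(1)$. We have $c_0\kappa/4=3\epsilon$. For large $n$, Lemma~\ref{lem:grad} now gives
\begin{equation}\label{large}
\|\nabla F(w)\|>2\epsilon\quad\text{whenever}\quad\|w\|\ge2R\ \text{ or }\ |\langle U_d,w\rangle|<\mu/2 .
\end{equation}

\subsection{Progress of an Arbitrary Algorithm}

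Draw $U$ uniformly at random, with $n\ge2d$. Define $k_t=0$ for $t\le0$, and $k_t=\max\{k_{t-1},\,k_{t-m}+z_t\}$ for $t\ge1$. By induction,
\begin{equation}\label{progress}
k_T\le\min\Big\{\lceil T/m\rceil,\ \sum_{t\le T}z_t\Big\}.
\end{equation}

\begin{lemma}\label{lem:hide}
Fix the seed of the algorithm and samples $z_1,\dots,z_T$ with $k_T<d$. For large $n$, with probability at least $3/4$ over $U$, the output satisfies $\|\nabla F(\hat w)\|>2\epsilon$.
\end{lemma}
\begin{proof}
Consider an auxiliary run in which job $t$ is answered from \eqref{instance} with the columns of $U$ after $k_{t-m}+z_t$ replaced by zero. By induction, its first $t$ messages depend only on $U_1,\dots,U_{k_t}$. The points of job $t$ then depend only on the first $k_{t-m}$ columns, and the output depends only on the first $k_T$ columns.

Take any of these at most $TQ+1$ points $w$, and let $k$ be the corresponding number of columns. Given those columns, each $U_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. For a uniform unit vector $u\in\R^N$ and a fixed $v$ with $\|v\|\le1$, the spherical cap bound \cite{ball} states that $\Prob(|\langle u,v\rangle|\ge s)\le2e^{-Ns^2/2}$. Therefore
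\[
\Prob\big(\|w\|\le3R,\ |\langle U_i,w\rangle|\ge\mu/2\big)\le2\exp\Big(-\frac{n\mu^2}{144R^2}\Big)=2e^{-\Gamma}.
\]
By a union bound, with probability at least $3/4$ none of these events occurs.

In that case, Lemma~\ref{lem:chain} shows that the true and auxiliary sample functions agree near every query of norm at most $3R$. Here we use that its hypothesis is an open condition. They also agree near queries of larger norm, where $\chi=0$. By induction the two runs coincide. Since $k_T<d$, their output satisfies the condition in \eqref{large}.
\end{proof}

\subsection{Choice of Parameters}

Let $C_1\ge1$ be a sufficiently large constant depending only on $p$. We use two instances, and both have $C_1\lambda_*\le\lambda<2C_1\lambda_*$. For small $\epsilon$ this gives $S\ge D_0/(48\kappa\lambda)\ge2$. By Lemma~\ref{lem:smooth},
\[
\|\nabla^jA\|_F\le CD_0\lambda^{-j}\le L_j/4\qquad(2\le j\le p+1).
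\]
Both instances also have $1/\mu=O(\epsilon^{-1/p})$, so $d$ is at most polynomial in $1/\epsilon$. The bounds on $m$, $Q$ and $T$ give $\Gamma=O(\epsilon^{-1/2})$. The Hessian bound in (b) is then $O(\epsilon^{3/4-1/p})$, which is below $L_2/4$ for small $\epsilon$. In view of (a) and (b), it remains to check the contribution of $H$ and then take $n$ large.

\emph{The delay term.} Take $q=1$, so that there is no noise, and $\mu=C_1(\kappa/L_{p+1})^{1/p}$. For small $\epsilon$ we can choose $\nu\ge0$ so that $\lambda=2^\nu\mu$ lies in the required range. Lemma~\ref{lem:smooth} gives
\[
\|\nabla^{p+1}H\|_{\op}\le C\kappa\mu^{-p}\le L_{p+1}/4 .
\]
For $2\le j\le p$ it gives $\|\nabla^jH\|_F=O(\mu^{p-j+1/2})$, which is below $L_j/4$ for small $\epsilon$. Thus Assumptions 1 and 2 hold. Moreover,
\[
d\ge\frac{S\lambda}\mu\ge\frac{D_0}{48\kappa\mu}\ge\frac{c\,D_0L_{p+1}^{1/p}}{\epsilon^{1+1/p}} .
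\]
If $T\le md/2$, then $k_T\le\lceil d/2\rceil<d$ by \eqref{progress}.

\emph{The noise term.} Take $\mu=\lambda=C_1\lambda_*$, so that $d=S$. Take $q=(C_1\kappa/V_1)^2$, which is at most $1$ for small $\epsilon$. Both $z/q$ and $z/q-1$ have root mean square at most $q^{-1/2}$, and
\[
f(w;z)-F(w)=(z/q-1)\,\chi(\|w\|/R)\,H(U^\top w).
\]
By Lemma~\ref{lem:smooth},
\[
q^{-1/2}\|\nabla^jH\|_F\le V_1\lambda^{1-j}/4\qquad(1\le j\le p+1).
\]
The right side equals $V_1/4$ for $j=1$. Since $\lambda\ge\lambda_*$, it is at most $V_2/4$ for $j=2$, and at most $L_j/4$ for every $j\ge2$. Thus Assumptions 1 and 2 hold. Moreover,
\[
\frac dq\ge\frac{c\,D_0V_1^2}{\lambda_*\epsilon^3}.
\]
If $T\le d/(4q)$, then \eqref{progress} and Markov's inequality give $\Prob(k_T<d)\ge3/4$.

For sufficiently small $c_p$, condition \eqref{lower} implies the required bound on $T$ for at least one of the two instances. For that instance, Lemma~\ref{lem:hide} gives $\|\nabla F(\hat w)\|>2\epsilon$ with probability at least $9/16$ over $U$, the samples and the seed. Hence some fixed $U$ has $\E\|\nabla F(\hat w)\|^2\ge9\epsilon^2/4>\epsilon^2$. \qed

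\end{document}
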